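# Asymptotic Risk of Conditioned Stochastic Gradient Descent between the Sandwich and Cramér–Rao Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leluc and Portier showed that the sandwich covariance $H^{-1}\Gamma H^{-1}$ is optimal for conditioned stochastic gradient descent (SGD) with convergent conditioning matrices. We study how much is gained when the matrices are only predictable and bounded by $\nu H^{-1}$, with $\nu\ge1$. We assume i.i.d. data, learning rate $1/k$, standard smoothness and stability conditions, and a regular parametric model whose Cramér–Rao covariance is strictly below the sandwich covariance. Arbitrarily small oscillations of the matrices then give a regular estimator with a strictly smaller limiting covariance. No such gain is possible with a centered Gaussian limit if the matrices are bounded above and below. We compute the best local asymptotic risk up to an additive term that does not grow with the dimension, and we prove that its excess over the Cramér–Rao bound has exact order $\nu^{-1/3}$. When $H^{-1}$ and the two covariances are proportional, as in least squares with non-Gaussian errors, we find the best risk exactly, together with the sharp constant of the cube-root law.

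## 1 Introduction

Suppose that an objective $F(\theta)=\mathbb E[f(\theta,\xi)]$ is to be minimized over $\mathbb R^d$ from an i.i.d. stream $\xi_1,\xi_2,\dots$. Given an unbiased gradient $g$, *conditioned* SGD with learning rate $1/k$ is the recursion
$$\theta_{k+1}=\theta_k-\frac{1}{k+1}\,C_k\,g(\theta_k,\xi_{k+1}),\qquad k\ge 0, \tag{1}$$
in which the symmetric positive definite matrix $C_k$ is chosen before $\xi_{k+1}$ is seen.

Let $H$ be the Hessian and $\Gamma$ the gradient covariance at the minimizer $\theta^\star$. Leluc and Portier (2023) proved that if $C_k$ converges almost surely, at whatever speed, then only its limit matters. The best limit is $H^{-1}$, and it gives the asymptotic covariance $\Sigma_\star=H^{-1}\Gamma H^{-1}$.

For maximum likelihood, $\Sigma_\star$ equals the Cramér–Rao covariance $V$. For other losses it is usually larger: in least squares with Laplace errors, $\Sigma_\star=2V$. Since (1) is linear in the new gradient, one might expect this gap to be out of reach of conditioning. We show that it is not, and we measure how much of it can be closed.

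**Related work.** Convergent estimated gains were studied by Venter (1967), Wei (1987) and Boyer and Godichon-Baggioni (2020), before Leluc and Portier (2023). An and Huo (2026a,b) allow slowly varying preconditioners that need not converge. They analyze the averaged iterate and again find $\Sigma_\star$. Vary et al. (2026) give lower bounds for a fixed preconditioner.

For arbitrary estimators, the local asymptotic minimax bound is $V$ in a parametric model (Hájek, 1972), and $\Sigma_\star$ when the data distribution is unrestricted (Duchi and Ruan, 2021). Abdelhamid (1973), Anbar (1973) and Fabian (1973) reach the parametric bound by passing each observation through a nonlinear score function. Their algorithms are not of the form (1), and such a transformation can move the limit point when the model is wrong. To our knowledge, no lower bound above $V$ had been published for general predictable bounded matrices in (1).

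Several tools are borrowed. Diffusion limits are classical in stochastic approximation (Pelletier, 1998), and Li et al. (2017) select learning rates by controlling a diffusion. Describing long-run control by stationary measures and test functions follows Stockbridge (1990). The balance that produces our cube root is the one found in ergodic singular control (Karatzas, 1983).

**Contributions.** Let $\mathcal R_\nu$ be the best local asymptotic risk of (1) under the constraint $C_k\preceq\nu H^{-1}$, with $\nu\ge1$. Under the assumptions of Section 2 and when $V\prec\Sigma_\star$, we prove the following.

- The gap $\mathcal R_\nu-\operatorname{tr}(HV)$ equals $D/(2\nu-1)$, where $D$ comes from a Lyapunov equation, up to an error of at most $\nu\lambda_{\max}(H^{-1}\Gamma)$. In every fixed dimension, the gap has order $\nu^{-1/3}$ (Theorem 2).
- Matrices that stay arbitrarily close to $H^{-1}$ can beat $\Sigma_\star$ in the Loewner order (Theorem 3). Thus the optimality result of Leluc and Portier needs their convergence assumption.
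- For matrices bounded above and below, their result remains true without that assumption among centered Gaussian limits (Theorem 4).
- When $H^{-1}$, $\Sigma_\star$ and $V$ are proportional, $\mathcal R_\nu$ is given exactly by a one-dimensional variational formula, whose asymptotics we compute (Theorem 5).

**Outline.** Section 2 gives the setting. Section 3 states the general results, Section 4 treats the proportional case, and Section 5 discusses limitations. The proofs are in the appendix.

## 2 Mathematical background

### 2.1 Problem setup

The point $\theta_0$ is deterministic. A *procedure* is a sequence of symmetric positive definite matrices $C_k$, each a measurable function of $\xi_1,\dots,\xi_k$ and of an independent random seed. These variables generate the $\sigma$-field $\mathcal F_k$. We write $|\cdot|$ for the Euclidean norm, $|x|_H^2=x^\top Hx$, and $\leadsto$ for weak convergence. The letter $K$ denotes constants that may change from line to line.

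**Assumption 1 (Gradients).** The $\xi_k$ are i.i.d. For all $\theta$, we have $\mathbb E g(\theta,\xi)=\nabla F(\theta)$ and $\mathbb E|g(\theta,\xi)|^2\le K(1+|\theta|^2)$. The map $\nabla F$ vanishes at $\theta^\star$ and is differentiable there, with symmetric derivative $H\succ0$. The map $\theta\mapsto g(\theta,\xi)$ is continuous in $L^2$ at $\theta^\star$, and $w=-g(\theta^\star,\xi)$ has covariance $\Gamma\succ0$.

**Assumption 2 (Regular model).** The law of $\xi$ is the member $P_{\theta^\star}$ of a family $(P_\vartheta)$ indexed by an open subset of $\mathbb R^d$. The family is differentiable in quadratic mean at $\theta^\star$, with score $\dot\ell$ and invertible Fisher information $V^{-1}$. Moreover, $\mathbb E[w\dot\ell^\top]=H$.

The last identity is the differentiated form of $\mathbb E_\vartheta\, g(\vartheta,\xi)=0$. It says that the minimizer under $P_\vartheta$ is $\vartheta$, to first order. Put $\zeta=V\dot\ell$. Then $H^{-1}w-\zeta$ is uncorrelated with $\zeta$, and
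$$S:=\Sigma_\star-V=\operatorname{Cov}(H^{-1}w-\zeta)\succeq0 .$$

**Assumption 3 (Stability).** The function $F$ is coercive with Lipschitz gradient, $\theta^\star$ is its only stationary point, and $\mathbb E|g(\theta,\xi)|^2\le K(1+F(\theta)-F(\theta^\star))$ for all $\theta$.

Assumption 3 is used only in the constructions. The lower bounds do not need it.

**Example 1 (Least squares).** Let $\xi=(x,\,x^\top\vartheta+\varepsilon)$, and let $f$ be half the squared residual. Assume that $x$ has finite fourth moments and that $H=\mathbb E[xx^\top]\succ0$. Assume that $\varepsilon$ is centered and independent of $x$, with variance $\sigma^2$ and finite Fisher information $j$ for location. Then Assumptions 1–3 hold, with
$$\Gamma=\sigma^2H,\qquad V=\eta\,\Sigma_\star,\qquad \eta=1/(\sigma^2j).$$
We have $\eta<1$ unless $\varepsilon$ is Gaussian.

### 2.2 Convergent conditioning and local risk

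The following result is our benchmark. It is not used in the proofs.

**Theorem 1 (Leluc and Portier, 2023, Theorem 2 and Proposition 1).** *Under their Assumptions 1–5, suppose that $\theta_k\to\theta^\star$ and $C_k\to C\succ0$ almost surely, and that the eigenvalues of $CH$ exceed $1/2$. Then $\sqrt k(\theta_k-\theta^\star)\leadsto\mathcal N(0,\Sigma_C)$, where $\Sigma_C\succeq\Sigma_\star$, with equality for $C=H^{-1}$.*

An improvement at a single parameter value could be mere superefficiency. We therefore use a worst-case local risk. With $\vartheta_{k,h}=\theta^\star+h/\sqrt k$, the risk of a procedure is
$$\mathcal R=\sup_{h\in\mathbb R^d}\ \sup_{M>0}\ \limsup_{k\to\infty}\ \mathbb E_{\vartheta_{k,h}}\Big[M\wedge k\,|\theta_k-\vartheta_{k,h}|_H^2\Big].$$

A procedure is *regular* if, under $P_{\vartheta_{k,h}}$, the sequence $\sqrt k(\theta_k-\vartheta_{k,h})$ converges to a law that does not depend on $h$. In that case $\mathcal R$ is the mean of $|\cdot|_H^2$ under this law. For $\nu\ge1$, define
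$$\mathcal R_\nu=\inf\{\mathcal R:\ 0\prec C_k\preceq\nu H^{-1}\text{ for all }k\}.$$
The sandwich value is $\operatorname{tr}(H\Sigma_\star)$ and the Cramér–Rao value is $\operatorname{tr}(HV)$.

## 3 The asymptotics of non-convergent conditioning

### 3.1 Framework

In this subsection and in the appendix we take $\theta^\star=0$ and $H=I$. This loses no generality. The substitution $\theta\mapsto H^{1/2}(\theta-\theta^\star)$ preserves (1) and replaces $C_k$, $\Gamma$, $V$ by $H^{1/2}C_kH^{1/2}$, $H^{-1/2}\Gamma H^{-1/2}$, $H^{1/2}VH^{1/2}$. In these coordinates, $\Sigma_\star=\Gamma=V+S$. Set
$$u_k=\sqrt k\,\theta_k,\qquad z_k=\frac1{\sqrt k}\sum_{i\le k}\zeta(\xi_i),\qquad y_k=u_k-z_k .$$

The vector $z_k$ is the error of an efficient estimator, and $y_k$ is the additional error of the algorithm. The analysis rests on the operators
$$\mathcal L_C\phi(y)=\big\langle(\tfrac12I-C)y,\nabla\phi(y)\big\rangle+\tfrac12\operatorname{tr}\big(A(C)\nabla^2\phi(y)\big),\qquad A(C)=CSC+(C-I)V(C-I).$$

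A *feedback* is a locally Lipschitz map $y\mapsto C(y)$ into symmetric matrices such that

- $\mu I\preceq C(y)\preceq\nu I$ for some $\mu>0$;
- $\langle y,C(y)y\rangle\ge\frac34|y|^2$ for large $|y|$.

Let $T_k$ be any $\mathcal F_k$-measurable sequence with $\sqrt k\,T_k-z_k\to0$ almost surely. The feedback defines the procedure
$$C_0=I,\qquad C_k=C\big(\sqrt k(\theta_k-T_k)\big),\quad k\ge1. \tag{2}$$
In smooth models the natural choice of $T_k$ is the maximum likelihood estimator. The choice $T_k=z_k/\sqrt k$ is always available. It uses the center $\theta^\star$ of the local model, which the procedures in our lower bounds may also use.

**Proposition 1 (Limit law of a feedback).** *Suppose that Assumptions 1–3 hold and that $S\succ0$. For any feedback, the diffusion with generator $\mathcal L_{C(y)}$ has a unique invariant law $\rho$. The procedure (2) is regular with limit law $\rho*\mathcal N(0,V)$. In particular, $\mathcal R=\operatorname{tr}V+\int|y|^2\,d\rho$.*

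**Proposition 2 (Lower bound by test functions).** *Suppose that Assumptions 1 and 2 hold. Let $\phi\in C^2(\mathbb R^d)$ have a bounded Hessian and satisfy*
$$\mathcal L_C\phi(y)+|y|^2\ge\lambda\qquad\text{for all }y\text{ and all }0\preceq C\preceq\nu I. \tag{3}$$
*Then $\mathcal R_\nu\ge\operatorname{tr}V+\lambda$.*

Proposition 2 covers all procedures, including those that are neither regular nor of feedback form.

### 3.2 Main result

We return to the original coordinates. Let $\bar C$ be the symmetric solution of the Lyapunov equation
$$H\bar C\,\Gamma+\Gamma\bar CH=2HVH,$$
and set $D=\operatorname{tr}(HV)-\operatorname{tr}(\bar CHVH)$.

**Theorem 2 (Best risk of bounded conditioning).** *Suppose that Assumptions 1–3 hold and that $V\prec\Sigma_\star$.*

*(i) We have $D>0$ and, for all $\nu\ge1$,*
$$\frac{D}{2\nu-1}\ \le\ \mathcal R_\nu-\operatorname{tr}(HV)\ \le\ \frac{D+\nu^2\lambda_{\max}(H^{-1}\Gamma)}{2\nu-1}.$$

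*(ii) There are constants $K_1,K_2>0$, depending only on $(H,\Gamma,V)$, such that for all $\nu\ge1$,*
$$K_1\,\nu^{-1/3}\ \le\ \mathcal R_\nu-\operatorname{tr}(HV)\ \le\ K_2\,\nu^{-1/3}.$$

The quantity $D$ is a trace, while the error term in (i) involves a single eigenvalue. Part (i) is therefore sharp for fixed $\nu$ when $D/\lambda_{\max}(H^{-1}\Gamma)$ is large, as in high-dimensional least squares. Part (ii) describes a fixed problem as $\nu$ grows.

**Sketch of the proof.** The constructions use a large eigenvalue in the single direction of $\theta_k-T_k$. This strengthens the whole restoring drift of $y_k$ while amplifying only one component of the noise, and it gives the upper bound in (i).

For very large $\nu$, even one amplified component is too costly, so the large eigenvalue is used only when $|y_k|$ exceeds a radius $r$. The risk inside the ball is of order $r^2$, and rare long excursions contribute $1/(r\sqrt\nu)$. The best radius is of order $\nu^{-1/6}$. The lower bounds follow from Proposition 2, with a quadratic test function for (i) and a convex radial one for (ii).

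**Comparison with previous works.** For the class considered here, the available bounds were $\operatorname{tr}(HV)\le\mathcal R_\nu\le\operatorname{tr}(H\Sigma_\star)$, from the local asymptotic minimax theorem and from the choice $C_k=H^{-1}$. Theorem 2 shows that the first is strict for every finite $\nu$. The next theorem shows that the second is strict as well.

### 3.3 Asymptotic optimality of the inverse Hessian

**Theorem 3 (Small oscillations beat the sandwich).** *Suppose that Assumptions 1–3 hold and that $V\prec\Sigma_\star$. For every $\epsilon\in(0,1)$, there is a regular procedure with $(1-\epsilon)H^{-1}\preceq C_k\preceq H^{-1}$ whose limit law is centered and has covariance $\Sigma\prec\Sigma_\star$.*

This limit law cannot be Gaussian. The next result needs neither a statistical model nor regularity.

**Theorem 4 (Gaussian limits).** *Suppose that Assumption 1 holds and that $\mu H^{-1}\preceq C_k\preceq\nu H^{-1}$ for some constants $0<\mu\le\nu$. If $\sqrt k(\theta_k-\theta^\star)\leadsto\mathcal N(0,\Sigma)$, then $\Sigma\succeq\Sigma_\star$.*

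## 4 Exact optimal risk in least squares

Assume now that $\Gamma=\sigma^2H$ and $V=\eta\Sigma_\star$ with $0<\eta<1$, as in Example 1. Put
$$b=\eta(1-\eta),\qquad a(c)=(c-\eta)^2+b .$$
Let $\mathcal P_\nu$ be the set of locally Lipschitz functions $c:[0,\infty)\to[\eta,\nu]$ with $c(0)=\eta$ and $c(r)\ge1$ for large $r$. Define
$$f_c(r)=\frac1{a(c(r))}\exp\int_1^r\frac{(1-2c(t))\,t+(d-1)b/t}{a(c(t))}\,dt,\qquad \lambda_\star=\inf_{c\in\mathcal P_\nu}\frac{\int_0^\infty r^2f_c(r)\,dr}{\int_0^\infty f_c(r)\,dr}.$$
Finally, let $s_\star\approx0.532$ be the positive solution of $s=e^{s^2}\int_s^\infty e^{-t^2}dt$, and set $\bar s=s_\star+1/s_\star$.

**Theorem 5 (Exact value and sharp constant).** *Suppose that Assumptions 1–3 hold, with $\Gamma=\sigma^2H$, $V=\eta\Sigma_\star$ and $0<\eta<1$. Then, for every $\nu\ge1$,*
$$\mathcal R_\nu=\sigma^2(d\eta+\lambda_\star).$$
*Moreover, as $\nu\to\infty$ with $d$ and $\eta$ fixed,*
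$$\frac{\mathcal R_\nu}{\operatorname{tr}(H\Sigma_\star)}=\eta+\big(\kappa_\star+o(1)\big)\left(\frac{\eta^2(1-\eta)^2}{(d+2)\,\nu}\right)^{1/3},\qquad \kappa_\star=\frac{3}{(2\bar s)^{2/3}}\approx1.05 .$$

The proof shows that rank-one corrections of $\eta H^{-1}$ suffice to approach the optimum.

In this setting, Theorem 2(i) reads
$$0\ \le\ \frac{\mathcal R_\nu}{\operatorname{tr}(H\Sigma_\star)}-\eta-\frac{\eta(1-\eta)}{2\nu-1}\ \le\ \frac{\nu^2}{(2\nu-1)\,d}.$$
For Laplace errors, $\eta=1/2$. As $d\to\infty$, the best risk then tends to $75\%$ of the sandwich value for $\nu=1$, and to $55\%$ for $\nu=3$. The Cramér–Rao value is $50\%$.

## 5 Conclusion and discussion

When the sandwich covariance strictly exceeds the Cramér–Rao covariance, bounded predictable conditioning removes part of the gap but never all of it. The remainder decays like the inverse cube root of the bound on the matrices.

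The procedures (2) use an auxiliary efficient estimator and the matrices $H$, $\Gamma$, $V$. They are meant to delimit the class (1), and we make no claim about their computational value. By Lemma 4, they converge to the minimizer of $F$ even if the auxiliary estimator comes from a wrong model.

The risk $\mathcal R$ uses truncated losses and an upper limit in $k$, so it does not describe algorithms tuned to one known horizon. Outside the proportional case, the exact value of $\mathcal R_\nu$ remains open.

# Appendix

Throughout, $\theta^\star=0$ and $H=I$. For $y\ne0$, let $\Pi_y=yy^\top/|y|^2$.

We use local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Under Assumption 2, the likelihood ratio of $k$ observations under $\vartheta_{k,h}$ against $\theta^\star$ equals $L_h(z_k)+o_{\mathbb P}(1)$, where
$$L_h(z)=\exp\big(h^\top V^{-1}z-\tfrac12h^\top V^{-1}h\big).$$

## A Proofs of main results

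### A.1 The limiting generator

Let $X_k=(y_k,z_k)$. Let $\mathcal O=-\frac12\langle z,\nabla_z\rangle+\frac12\operatorname{tr}(V\nabla_z^2)$ be the Ornstein–Uhlenbeck generator with invariant law $\mathcal N(0,V)$. With $\mathcal L_C$ acting on $y$, define
$$\mathcal A_C\Phi=\mathcal L_C\Phi+\mathcal O\Phi+\Big\{\sum_{i,j}[(C-I)V]_{ij}\,\partial_{y_i}\partial_{z_j}\Phi-\langle(C-I)z,\nabla_y\Phi\rangle\Big\}. \tag{4}$$

The next two lemmas hold under Assumptions 1 and 2, for any procedure with $C_k\preceq\nu I$. They also hold under Assumption 1 alone with the convention $\zeta=0$, $V=0$, $S=\Gamma$.

**Lemma 1.** *For each $\Phi\in C_c^2(\mathbb R^{2d})$, there is a deterministic sequence $\epsilon_k\to0$ such that*
$$\big|\,k\,\mathbb E[\Phi(X_{k+1})-\Phi(X_k)\mid\mathcal F_k]-\mathcal A_{C_k}\Phi(X_k)\big|\le\epsilon_k .$$

*Proof.* Fix $X_k=x=(y,z)$ and $C_k=C$, and put $u=y+z$. Then
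$$u_{k+1}-u=\Big(\sqrt{\tfrac{k+1}k}-1\Big)u-\frac{Cg(u/\sqrt k,\xi_{k+1})}{\sqrt{k+1}},\qquad z_{k+1}-z=\Big(\sqrt{\tfrac k{k+1}}-1\Big)z+\frac{\zeta(\xi_{k+1})}{\sqrt{k+1}}.$$
Let $\Delta=X_{k+1}-x$. By Assumption 1, uniformly in $C$ and in $|x|\le M$,
$$k\,\mathbb E\Delta\to\big((\tfrac12I-C)y-(C-I)z,\ -\tfrac12z\big),\qquad \sqrt k\,\Delta\to(Cw-\zeta,\ \zeta)\ \text{ in }L^2 .$$
Since $Cw-\zeta=C(w-\zeta)+(C-I)\zeta$, this vector has covariance $A(C)$, and its covariance with $\zeta$ is $(C-I)V$.

A second-order Taylor expansion now gives the claim uniformly on $|x|\le M$. The remainder is negligible because $\nabla^2\Phi$ is bounded and uniformly continuous, and $\sqrt k\Delta$ converges in $L^2$.

Take $M$ so large that $\Phi$ is supported in the ball of radius $M/2$. For $|x|>M$ we have $\Phi(x)=\mathcal A_C\Phi(x)=0$. The growth bound gives $\mathbb E|\Delta|^2\le K(k^{-1}+|x|^2k^{-2})$, so
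$$k\,|\mathbb E\Phi(x+\Delta)|\le k\|\Phi\|_\infty\,\mathbb P(|\Delta|\ge|x|/2)\le K(M^{-2}+k^{-1}).$$
Let $k\to\infty$, and then $M\to\infty$. ∎

**Lemma 2.** *If $(u_k)$ is tight, then the averages*
$$\Big(\sum_{k=1}^n\frac1k\Big)^{-1}\sum_{k=1}^n\frac1k\,\mathrm{Law}(y_k,z_k,C_k)$$
*have a weak limit point $\mathfrak m$. Its $z$-marginal is $\mathcal N(0,V)$, and*
$$\int\mathcal A_C\Phi\,d\mathfrak m=0 \tag{5}$$
*for every $\Phi\in C^2$ such that $|\Phi|+|\nabla\Phi|+|\mathcal A_C\Phi|$ is $\mathfrak m$-integrable.*

*Proof.* Existence follows from tightness, and the marginal from the central limit theorem. For compactly supported $\Phi$, take expectations in Lemma 1, divide by $k$ and sum. The telescoping sum is bounded and the harmonic series diverges, which gives (5).

In general, apply this to $\chi_R\Phi$, where $\chi_R=\chi(\cdot/R)$ and $\chi\in C_c^\infty$ equals $1$ near $0$. The drift grows linearly and the diffusion matrix is bounded. Hence $\mathcal A_C\chi_R$ and $\nabla\chi_R$ are uniformly bounded and tend to zero pointwise. Dominated convergence concludes. ∎

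### A.2 Proof of Proposition 1

**Step 1. The invariant law.** Write $\mathcal L=\mathcal L_{C(y)}$ and $\mathcal A=\mathcal A_{C(y)}$. Both are uniformly elliptic, because $S\succ0$, $V\succ0$ and $C(y)\succeq\mu I$. For every integer $j\ge1$,
$$\mathcal L(1+|y|^2)^j\le K_j-\tfrac14(1+|y|^2)^j. \tag{6}$$
By Lemma 5, $\mathcal L$ has a unique invariant law $\rho$, and all its moments are finite. The cutoff argument of Lemma 2 then gives
$$\int\mathcal L\phi\,d\rho=0 \tag{7}$$
for every $\phi\in C^2$ whose derivatives up to order two grow polynomially.

Next, $\mathcal A|y|^2\le-\frac14|y|^2+K(1+|z|^2)$ and $\mathcal A|z|^2=\operatorname{tr}V-|z|^2$. So Lemma 5 applies to $\mathcal A$, with $W=1+|y|^2+(K+1)|z|^2$.

Let $\pi=\rho\otimes\mathcal N(0,V)$ and $\Phi\in C_c^2$. The first two terms of (4) have zero $\pi$-integral. So does the term in braces, by Gaussian integration by parts in $z$. By Lemma 5, $\pi$ is the invariant law of $\mathcal A$.

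**Step 2. Tightness.** By Lemma 4, $\theta_k\to0$ almost surely. Choose $\delta>0$ such that $\nu|\nabla F(\theta)-\theta|\le|\theta|/24$ for $|\theta|\le\delta$. Let $\tau_N$ be the first $k\ge N$ at which $|\theta_k|>\delta$ or $|\sqrt kT_k-z_k|>1$. Then $\mathbb P(\tau_N=\infty)\to1$ as $N\to\infty$.

For $N\le k<\tau_N$, the argument of the feedback differs from $u_k$ by at most $1+|z_k|$. Hence
$$\langle u_k,C_ku_k\rangle\ge\tfrac23|u_k|^2-K(1+|z_k|^2).$$
It follows that
$$\mathbb E[|u_{k+1}|^2\mid\mathcal F_k]\le\Big(1+\frac1k\Big)|u_k|^2-2\langle\theta_k,C_k\nabla F(\theta_k)\rangle+\frac Kk\le\Big(1-\frac1{4k}\Big)|u_k|^2+\frac Kk(1+|z_k|^2).$$
Since $\mathbb E|z_k|^2=\operatorname{tr}V$, induction shows that $\mathbb E[|u_k|^2\mathbf 1_{k<\tau_N}]$ is bounded in $k\ge N$. Thus $(X_k)$ is tight.

**Step 3. Convergence.** For $t\in\mathbb R$ and large $n$, let $\pi^n_t$ be the law of $X_{\lfloor ne^t\rfloor}$. Let $\Phi\in C_c^2$. By bounded convergence, $\mathbb E|\mathcal A_{C_k}\Phi(X_k)-\mathcal A\Phi(X_k)|\to0$. Lemma 1 therefore gives, locally uniformly in $s<t$,
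$$\pi^n_t(\Phi)-\pi^n_s(\Phi)=\int_s^t\pi^n_r(\mathcal A\Phi)\,dr+o(1).$$

By tightness and the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $\pi^n_t$ converges weakly for all $t$. The limit is a tight family of probability measures that solves the forward equation on $\mathbb R$. By Lemma 5, it is constant and equal to $\pi$. Hence $X_k\leadsto\pi$.

**Step 4. Regularity.** By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit of $X_k$ under $\vartheta_{k,h}$ is
$$L_h(z)\,\pi(dy,dz)=\rho\otimes\mathcal N(h,V).$$
So $u_k-h\leadsto\rho*\mathcal N(0,V)$ for every $h$. ∎

### A.3 Proof of Proposition 2

Consider a procedure with $C_k\preceq\nu I$ and $\mathcal R<\infty$. Taking $h=0$ in the definition of $\mathcal R$ shows that $(u_k)$ is tight. Let $\mathfrak m$ be given by Lemma 2, and write $u=y+z$.

**Step 1. Gaussian priors.** By local asymptotic normality,
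$$\mathbb E_{\vartheta_{k,h}}\big[M\wedge|u_k-h|^2\big]\ge\mathbb E\big[(M\wedge|u_k-h|^2)\,(M\wedge L_h(z_k))\big]+o(1).$$
Average in $k$, pass to the limit, and let $M\to\infty$. This gives
$$\int|u-h|^2L_h(z)\,d\mathfrak m\le\mathcal R\qquad\text{for all }h. \tag{8}$$

For $\tau\in(0,1)$, integrate (8) over $h\sim\mathcal N(0,\frac\tau{1-\tau}V)$. The product of $L_h(z)$ and this prior equals $\Lambda_\tau(z)$ times the law $\mathcal N(\tau z,\tau V)$, where
$$\Lambda_\tau(z)=(1-\tau)^{d/2}\exp\big(\tfrac\tau2\,z^\top V^{-1}z\big).$$
The measure $\mathfrak m_\tau=\Lambda_\tau\mathfrak m$ is a probability under which $z\sim\mathcal N(0,V/(1-\tau))$. We obtain
$$\int|u-\tau z|^2\,d\mathfrak m_\tau+\tau\operatorname{tr}V\le\mathcal R .$$
Now $y=(u-\tau z)-(1-\tau)z$, and the last term has second moment $(1-\tau)\operatorname{tr}V$ under $\mathfrak m_\tau$. Therefore
$$\sup_\tau\int|y|^2\,d\mathfrak m_\tau<\infty,\qquad \limsup_{\tau\uparrow1}\int|y|^2\,d\mathfrak m_\tau\le\mathcal R-\operatorname{tr}V. \tag{9}$$

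**Step 2. The test function.** Direct computation gives
$$V\nabla\Lambda_\tau=\tau z\Lambda_\tau,\qquad \mathcal O\Lambda_\tau=-\tau(1-\tau)\,\partial_\tau\Lambda_\tau .$$
Hence, for $\Phi=\phi(y)\Lambda_\tau(z)$,
$$\mathcal A_C\Phi=\Lambda_\tau\,\mathcal L_C\phi-\tau(1-\tau)\,\phi\,\partial_\tau\Lambda_\tau-(1-\tau)\,\Lambda_\tau\,\langle(C-I)z,\nabla\phi\rangle .$$
For any $\tau'\in(\tau,1)$, these three terms, as well as $\Phi$ and $\nabla\Phi$, are bounded by a multiple of $(1+|y|^2)\Lambda_{\tau'}$. This function is integrable by (9).

So (5) applies, and $\Psi(\tau)=\int\phi\,d\mathfrak m_\tau$ can be differentiated under the integral sign. By (3), (9) and the Cauchy–Schwarz inequality,
$$\tau(1-\tau)\Psi'(\tau)\ \ge\ \lambda-\int|y|^2\,d\mathfrak m_\tau-K\sqrt{1-\tau}.$$
If $\mathcal R-\operatorname{tr}V<\lambda$, the right side stays above a positive constant near $\tau=1$, and then $\Psi(\tau)\to\infty$. But $\Psi$ is bounded by (9), since $|\phi|\le K(1+|y|^2)$. Hence $\mathcal R\ge\operatorname{tr}V+\lambda$. ∎

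### A.4 Proof of the exact value (Theorem 5, first part)

Here $A(C)=\sigma^2\big((C-\eta I)^2+bI\big)$. Replacing $\phi$ by $\sigma^2\phi(\cdot/\sigma)$ and $C(\cdot)$ by $C(\cdot/\sigma)$ reduces both bounds to the case $\sigma=1$.

For a function $p$ on $(0,\infty)$ and a number $c$, set
$$\mathcal H_c[p](r)=\tfrac12a(c)\,p'(r)+\Big((\tfrac12-c)\,r+\frac{(d-1)b}{2r}\Big)p(r)+r^2 .$$
For a profile $c\in\mathcal P_\nu$, evaluated at $r$, the definition of $f_c$ gives
$$\tfrac12\big(a(c)f_c\,p\big)'=\big(\mathcal H_c[p]-r^2\big)f_c . \tag{10}$$
Note that $f_c$ is of order $r^{d-1}$ near $0$ and has Gaussian tails.

Let $\phi(y)=\int_0^{|y|}p$ and $r=|y|$. Then $\nabla^2\phi=p'\,\Pi_y+(p/r)(I-\Pi_y)$. For a symmetric matrix $C$, put $c=\operatorname{tr}(\Pi_yC)$. We have
$$\operatorname{tr}(\Pi_yA(C))\ge a(c),\qquad \operatorname{tr}((I-\Pi_y)A(C))\ge(d-1)b .$$
Consequently,
$$\mathcal L_C\phi+|y|^2\ge\mathcal H_c[p]\qquad\text{when }p\ge0\text{ and }p'\ge0. \tag{11}$$
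For $C=\eta I+(c-\eta)\Pi_y$, equality holds in (11) whatever the signs of $p$ and $p'$.

**Upper bound.** For $c\in\mathcal P_\nu$, the map $C(y)=\eta I+(c(|y|)-\eta)\Pi_y$ is a feedback. Consider the rotation-invariant law whose radial density is proportional to $f_c$. By (10), it annihilates $\mathcal L\phi$ for radial $\phi\in C^2_c$. Averaging over the orthogonal group extends this to all $\phi\in C_c^2$. By Lemma 5, this law is $\rho$. Proposition 1 now gives $\mathcal R_\nu\le d\eta+\lambda_\star$.

**Lower bound.** Proposition 2 with $\phi=0$ gives $\mathcal R_\nu\ge d\eta$. The bound $\mathcal R_\nu\ge d\eta+\lambda_\star$ then follows from Proposition 2 and the next lemma.

**Lemma 3.** *For $0<\lambda<\lambda_\star$, there is a convex $\phi\in C^2$ with bounded Hessian that satisfies (3) with $A(C)=(C-\eta I)^2+bI$.*

*Proof.* **Step 1. A differential equation.** Consider the equation $\min_{c\in[\eta,\nu]}\mathcal H_c[p]=\lambda$. It is equivalent to
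$$p'=\max_{c\in[\eta,\nu]}\ \frac2{a(c)}\Big[\lambda-r^2+\Big((c-\tfrac12)\,r-\frac{(d-1)b}{2r}\Big)p\Big]. \tag{12}$$
Where $p>0$ and $p'>0$, the minimizer is
$$c(r)=\min\{\nu,\ \eta+rp/p'\}. \tag{13}$$

To start the solution at $r=0$, write $p=rv$ and $v_0=2\lambda/(db)$. While $c(r)<\nu$, the equation reads
$$\tfrac b2\big(p'+(d-1)v\big)+r^2\Big(1+(\tfrac12-\eta)v-\frac{r^2v^2}{2p'}\Big)=\lambda .$$
Near $(r,v,p')=(0,v_0,v_0)$, the implicit function theorem turns this into
$$p'=d\,v_0-(d-1)v+r^2R(r^2,v)$$
with $R$ smooth. Since $p'=v+rv'$, it suffices to solve
$$v(r)=v_0+r^{-d}\int_0^rt^{d+1}R(t^2,v(t))\,dt .$$

On a short interval, the right side is a contraction on continuous functions close to $v_0$. We obtain a solution for which $v$ and $p'$ are Lipschitz and tend to $v_0>0$ at $0$. In particular, $c(r)<\nu$ near $0$.

The right side of (12) is Lipschitz in $p$, uniformly for $r$ in compact subsets of $(0,\infty)$. So the solution extends to $(0,\infty)$, and $p'$ is locally Lipschitz.

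**Step 2. The derivative $p'$ vanishes somewhere.** Suppose that $p'>0$ everywhere. Then (13) defines a locally Lipschitz profile with $c(0)=\eta$.

For $r^2\ge\lambda$, the equation gives $(2c-1)rp\ge a(c)p'$. If $c<\nu$, then $rp=(c-\eta)p'$, so $(2c-1)(c-\eta)\ge a(c)$. This simplifies to $c^2\ge c$. Hence $c\ge1$ for $r^2\ge\lambda$, and $c\in\mathcal P_\nu$.

By (10), $\int_0^r(\lambda-t^2)f_c(t)\,dt\ge0$ for every $r$. Letting $r\to\infty$ gives $\lambda_\star\le\lambda$, a contradiction.

**Step 3. Extension by a constant.** Let $r_0$ be the first zero of $p'$. Put
$$B(r)=(\nu-\tfrac12)\,r-\frac{(d-1)b}{2r},\qquad N(r)=\lambda-r^2+B(r)p(r).$$
On $(0,r_0]$ we have $p>0$, so the bracket in (12) is largest at $c=\nu$. Thus $p'$ has the sign of $N$ there. It follows that $N(r_0)=0$ and $N'(r_0)\le0$.

The function $\bar N(r)=\lambda-r^2+B(r)p(r_0)$ is concave. It has the same value and derivative as $N$ at $r_0$, so $\bar N\le0$ on $[r_0,\infty)$.

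Set $\bar p(r)=p(r\wedge r_0)$. For $r\ge r_0$ and $c\le\nu$,
$$\mathcal H_c[\bar p]\ge\mathcal H_\nu[\bar p]=\lambda-\bar N\ge\lambda .$$
For $r\le r_0$, the inequality $\mathcal H_c[\bar p]\ge\lambda$ holds on $[\eta,\nu]$ by (12). It also holds for $c<\eta$, because then $\mathcal H_c[\bar p]\ge\mathcal H_\eta[\bar p]$.

The function $\phi(y)=\int_0^{|y|}\bar p$ is convex and $C^2$, with a bounded Hessian that equals $v_0I$ at $0$. By (11), it satisfies (3) for $y\neq0$, and also at $y=0$ by continuity. ∎

### A.5 Proof of the sharp constant (Theorem 5, second part)

Let $\beta_\star^3=(d+2)b/(2\bar s)$. Since $\operatorname{tr}(H\Sigma_\star)=d\sigma^2$, the claim is equivalent to
$$\nu^{1/3}\lambda_\star\longrightarrow\frac{3d}{d+2}\,\beta_\star^2 . \tag{14}$$

**Step 1. The problem at scale $\sqrt\nu$.** The function $G(s)=e^{s^2}\int_s^\infty e^{-t^2}dt$ decreases from $\sqrt\pi/2$ to $0$ and satisfies $G'=2sG-1$. In particular, $s_\star$ is unique and $s_\star<1$. Define
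$$q(s)=\begin{cases}2/(\bar s-s),&s\le s_\star,\\ s+G(s),&s\ge s_\star,\end{cases}\qquad\qquad \chi_\star(s)=\begin{cases}s(\bar s-s),&s\le s_\star,\\ 1,&s\ge s_\star.\end{cases}$$
Both functions are continuous.

For $s\le s_\star$, we have $q'=q^2/2$ and $sq/q'=\chi_\star\le1$. For $s\ge s_\star$, we have $q'=2sG$ and $sq/q'\ge1$. In both cases,
$$\min_{0\le\chi\le1}\big(\tfrac12\chi^2q'-\chi sq\big)=-s^2,\qquad\text{with the minimum at }\chi=\chi_\star(s). \tag{15}$$

For a function $\chi$, set
$$E_\chi(s)=\exp\Big(-\int_0^s\frac{2t}{\chi(t)}\,dt\Big),\qquad J(\chi)=\int_0^\infty\frac{s^2E_\chi(s)}{\chi(s)^2}\,ds .$$
By (15), $(qE_{\chi_\star})'=-2s^2E_{\chi_\star}/\chi_\star^2$. Therefore $J(\chi_\star)=q(0)/2=1/\bar s$. By dominated convergence, $J(\chi_\star\vee\delta)\to1/\bar s$ as $\delta\downarrow0$.

**Step 2. Upper bound.** Fix $\delta\in(0,1)$, and put $\chi=\chi_\star\vee\delta$ and $r_1=\beta_\star\nu^{-1/6}$. Take
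$$c(r)=\eta\quad(r\le r_1),\qquad c(r)=\nu\chi(r/\sqrt\nu)\quad(r>r_1).$$
For $\nu\ge1/\delta$, interpolating the jump over a shrinking interval gives members of $\mathcal P_\nu$. So $\lambda_\star\le\int r^2f_c/\int f_c$.

Rescale $f_c$ so that $f_c(r)=(1+o(1))\,r^{d-1}/b$ uniformly on $[0,r_1]$ as $\nu\to\infty$. Beyond $r_1$, we have $a(c)=(1+o(1))\nu^2\chi^2$ uniformly. There the term $(d-1)b/t$ contributes $O(\nu^{-2}\log(r/r_1))$ to the exponent. Thus, for $s>0$,
$$\nu^2r_1^{1-d}f_c(\sqrt\nu\,s)\,\mathbf 1_{\sqrt\nu s>r_1}\longrightarrow E_\chi(s)/\chi(s)^2,$$
and the left side is at most $K_\delta e^{-s^2/2}$ for large $\nu$. Consequently,
$$\int f_c\sim\frac{r_1^d}{d\,b},\qquad \int r^2f_c\sim\frac{r_1^{d+2}}{(d+2)b}+\frac{r_1^{d-1}J(\chi)}{\sqrt\nu}.$$
This gives
$$\limsup_{\nu\to\infty}\nu^{1/3}\lambda_\star\le\frac{d}{d+2}\beta_\star^2+\frac{d\,b\,J(\chi)}{\beta_\star}.$$
As $\delta\downarrow0$, the right side tends to the limit in (14).

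**Step 3. Lower bound.** Fix $\beta\in(0,\beta_\star)$, and now put $r_1=\beta\nu^{-1/6}$ and $\lambda=\frac{3d}{d+2}r_1^2$. Define
$$p_0(r)=\frac{2(3r_1^2r-r^3)}{(d+2)b}\quad(r\le r_1),\qquad p_0(r)=p_0(r_1)=\Big(\frac\beta{\beta_\star}\Big)^3\frac{q(0)}{\sqrt\nu}\quad(r\ge r_1).$$
The function $Q=\frac b2\big(p_0'+(d-1)p_0/r\big)+r^2$ equals $\lambda$ on $(0,r_1]$ and increases afterwards. So $Q\ge\lambda\vee r^2$.

For large $\nu$, set
$$p(r)=p_0(r)+\nu^{-3/4}r\quad(r\le1),\qquad p(r)=\omega_\nu\,\nu^{-1/2}q(r/\sqrt\nu)\quad(r\ge1),$$
where $\omega_\nu$ is chosen to make $p$ continuous. Then $\omega_\nu\to(\beta/\beta_\star)^3<1$. For $c\in[\eta,\nu]$, write
$$\mathcal H_c[p]=\Big[\tfrac12(c-\eta)^2p'-(c-\eta)rp\Big]+\tfrac b2\Big(p'+\frac{(d-1)p}r\Big)+(\tfrac12-\eta)rp+r^2 .$$

On $(0,1)$, we have $p=O(\nu^{-1/2})$ and $p'\ge\nu^{-3/4}$. The bracket is at least $-r^2p^2/(2p')\ge-K\nu^{-1/4}r^2$. Hence
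$$\mathcal H_c[p]\ge(1-K\nu^{-1/4})\,Q-K\nu^{-1/2}\ge(1-o(1))\lambda .$$

On $(1,\infty)$, apply (15) with $\chi=(c-\eta)/\nu$ and $s=r/\sqrt\nu$. It shows that the bracket is at least $-\omega_\nu r^2$. Since $q(s)\le s+2$, we also have $rp\le3r^2/\sqrt\nu$. Hence, for large $\nu$,
$$\mathcal H_c[p]\ge(1-\omega_\nu-o(1))\,r^2\ge\lambda .$$

For any profile $c\in\mathcal P_\nu$, integrate (10) over $(0,\infty)$. The boundary terms vanish, so
$$\int r^2f_c=\int\mathcal H_c[p]\,f_c\ge(1-o(1))\,\lambda\int f_c,$$
uniformly in $c$. Letting $\nu\to\infty$ and then $\beta\uparrow\beta_\star$ completes the proof of (14). ∎

### A.6 Proof of Theorem 2

**Part (i).** The Lyapunov equation reads $\bar C\Gamma+\Gamma\bar C=2V$. Equivalently, $(I-\bar C)\Gamma+\Gamma(I-\bar C)=2S$. Therefore
$$\bar C=2\int_0^\infty e^{-t\Gamma}Ve^{-t\Gamma}dt\succ0,\qquad I-\bar C=2\int_0^\infty e^{-t\Gamma}Se^{-t\Gamma}dt\succ0 .$$
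In particular, $D=\operatorname{tr}((I-\bar C)V)>0$. Since $A(C)=C\Gamma C-CV-VC+V$, completing the square gives
$$\operatorname{tr}A(C)=D+\operatorname{tr}\big((C-\bar C)\,\Gamma\,(C-\bar C)\big). \tag{16}$$

For $C\preceq\nu I$, it follows that
$$\mathcal L_C|y|^2=|y|^2-2\langle y,Cy\rangle+\operatorname{tr}A(C)\ge D-(2\nu-1)|y|^2 .$$
Proposition 2 with $\phi=|y|^2/(2\nu-1)$ gives the lower bound.

For the upper bound, put $\widetilde C(y)=(I-\Pi_y)\bar C(I-\Pi_y)+\nu\Pi_y$. For $\delta>0$, use the feedback
$$C(y)=\bar C+\big(1\wedge|y|/\delta\big)\big(\widetilde C(y)-\bar C\big).$$
Let $t=\operatorname{tr}(\Pi_y\bar C)$. Since $\bar C^2\preceq\bar C$ and $\nu\ge1$, the Frobenius norm satisfies
$$\|\widetilde C(y)-\bar C\|_F^2=(\nu-t)^2+2\big(\operatorname{tr}(\Pi_y\bar C^2)-t^2\big)\le(\nu-t)^2+2(t-t^2)\le\nu^2 .$$
Also, $\langle y,C(y)y\rangle\ge\nu|y|^2-\nu\delta^2$. So (7) with $\phi=|y|^2$, together with (16), gives
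$$(2\nu-1)\int|y|^2d\rho\le D+\nu^2\lambda_{\max}(\Gamma)+2\nu\delta^2 .$$
Apply Proposition 1 and let $\delta\downarrow0$.

**Part (ii), lower bound.** Let $\sigma^2=2\min\{\lambda_{\min}(V),\lambda_{\min}(S)\}$. Then
$$A(C)\succeq\sigma^2\big((C-\tfrac12I)^2+\tfrac14I\big).$$
Take $\phi$ from Lemma 3 with $\eta=1/2$. Because $\phi$ is convex, the function $\sigma^2\phi(\cdot/\sigma)$ satisfies (3) for the present $A$, with constant $\sigma^2\lambda$. Hence $\mathcal R_\nu-\operatorname{tr}V\ge\sigma^2\lambda_\star$, where $\lambda_\star$ is computed at $\eta=1/2$.

By (14), the claim holds for large $\nu$. Part (i) covers the remaining bounded range of $\nu$.

**Part (ii), upper bound.** Let $r_1=\nu^{-1/6}$. Let $c$ be a Lipschitz function with values in $[1,\nu]$, equal to $1$ on $[0,r_1]$ and to $\nu$ on $[2r_1,\infty)$. Use the feedback $C(y)=I+(c(|y|)-1)\Pi_y$. It satisfies
$$\operatorname{tr}(\Pi_yA)\le c^2\lambda_{\max}(\Gamma),\qquad \operatorname{tr}((I-\Pi_y)A)\le\operatorname{tr}S .$$
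Apply (7) to $\phi=\int_0^{|y|}p$ with $p\ge0$ and $p'\ge0$, and use $c-\frac12\ge c/2$. With $r=|y|$ and $K$ independent of $\nu$, we get
$$\int c\,r\,p\,d\rho\le K\int\big(c^2p'+p/r\big)\,d\rho .$$

First take $p=1-(1-r/r_1)_+^2$. Then $p'$ and $p/r$ are at most $2/r_1$, and $c=1$ wherever $p'\neq0$. Also $p=1$ for $r\ge r_1$, while $cr\le r_1\le 1/r_1$ for $r\le r_1$. Hence
$$\int cr\,d\rho\le K/r_1 .$$
Next take $p=r^2$. This gives
$$\int cr^3\,d\rho\le K\int c^2r\,d\rho\le K\nu/r_1 .$$
By the Cauchy–Schwarz inequality, $\int cr^2d\rho\le K\sqrt\nu/r_1$. Since $c=\nu$ for $r\ge2r_1$,
$$\int|y|^2d\rho\le4r_1^2+\frac K{r_1\sqrt\nu}=(4+K)\,\nu^{-1/3}.$$
Proposition 1 concludes. ∎

### A.7 Proof of Theorem 3

It suffices to treat small $\epsilon\le1/4$. Use the feedback $C(y)=(1+\epsilon\psi(y))I$, where $\psi(y)=-1/(1+y^\top S^{-1}y)$. It is even, so its invariant law $\rho_\epsilon$ is symmetric. Applying (7) to the entries of $yy^\top$ gives
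$$\int yy^\top d\rho_\epsilon=S+2\epsilon\int\psi\,(S-yy^\top)\,d\rho_\epsilon+\epsilon^2\,\Gamma\int\psi^2\,d\rho_\epsilon .$$

The bound (6) is uniform in $\epsilon$, so the fourth moments of $\rho_\epsilon$ are bounded. As $\epsilon\downarrow0$, every weak limit point annihilates $\mathcal L_I\phi$ for all $\phi\in C_c^2$. By Lemma 5, it equals $\mathcal N(0,S)$. With $U$ a chi-square variable with $d$ degrees of freedom, it follows that
$$\int\psi\,(S-yy^\top)\,d\rho_\epsilon\longrightarrow\frac1d\operatorname{Cov}\Big(\frac1{1+U},\,U\Big)\,S\prec0 .$$
Thus $\int yy^\top d\rho_\epsilon\prec S$ for small $\epsilon$. By Proposition 1, the procedure is regular, and its limit law has covariance $V+\int yy^\top d\rho_\epsilon\prec\Sigma_\star$. ∎

### A.8 Proof of Theorem 4

Apply Lemma 2 with $\zeta=0$, so that $y_k=u_k$ and $A(C)=C\Gamma C$. Under $\mathfrak m$, we have $y\sim\mathcal N(0,\Sigma)$ and $C\succeq\mu I$.

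Suppose that $\Sigma t=0$. Then $\langle t,y\rangle=0$ almost surely, and (5) with $\Phi=\langle t,y\rangle^2$ gives $\int(Ct)^\top\Gamma(Ct)\,d\mathfrak m=0$. This forces $t=0$. So $\Sigma$ is invertible.

Now take $\Phi=e^{\langle t,y\rangle}$ for an arbitrary $t$. Minimizing over the vector $Ct$ gives
$$\frac{2\,\mathcal L_C\Phi}{\Phi}=\langle t,y\rangle-2\langle Ct,y\rangle+(Ct)^\top\Gamma(Ct)\ \ge\ \langle t,y\rangle-y^\top\Gamma^{-1}y .$$
The law of $y$ tilted by $\Phi$ is $\mathcal N(\Sigma t,\Sigma)$. So (5) implies
$$t^\top\Sigma t\le t^\top\Sigma\Gamma^{-1}\Sigma t+\operatorname{tr}(\Gamma^{-1}\Sigma).$$
Scaling $t$ to infinity gives $\Sigma\preceq\Sigma\Gamma^{-1}\Sigma$. Hence $\Sigma^{-1}\preceq\Gamma^{-1}$, that is, $\Sigma\succeq\Gamma=\Sigma_\star$. ∎

## B Auxiliary results

The first lemma is the case of Leluc and Portier (2023, Corollary 2) that we need, written for our filtration.

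**Lemma 4.** *Under Assumptions 1 and 3, if $\mu I\preceq C_k\preceq\nu I$ with $\mu>0$, then $\theta_k\to\theta^\star$ almost surely.*

*Proof.* Let $v_k=F(\theta_k)-F(\theta^\star)\ge0$. Smoothness gives
$$\mathbb E[v_{k+1}\mid\mathcal F_k]\le v_k-\frac{\mu|\nabla F(\theta_k)|^2}{k+1}+\frac{K(1+v_k)}{(k+1)^2}.$$
By the Robbins–Siegmund theorem (Leluc and Portier, 2023, Appendix C.1), almost surely $v_k$ converges and $\sum_k|\nabla F(\theta_k)|^2/(k+1)<\infty$. By coercivity the iterates are bounded, so a subsequence tends to the only stationary point. Hence $v_k\to0$, and $\theta_k\to\theta^\star$. ∎

**Lemma 5.** *Let $\mathcal G$ be a diffusion generator with locally Lipschitz coefficients, a drift of linear growth, and a bounded, uniformly positive definite diffusion matrix. Suppose that $\mathcal GW\le K-\delta W$ for some $\delta>0$ and some $C^2$ function $W\ge1$ tending to infinity. Then:*

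*(a) The diffusion has a unique invariant law $\pi$, and $\int W\,d\pi\le K/\delta$.*

*(b) If a tight family of probability measures $(\pi_t)_{t\in\mathbb R}$ satisfies*
$$\pi_t(\Phi)-\pi_s(\Phi)=\int_s^t\pi_r(\mathcal G\Phi)\,dr\qquad\text{for all }s<t\text{ and all }\Phi\in C_c^2,$$
*then $\pi_t=\pi$ for all $t$. In particular, $\pi$ is the only probability that annihilates $\mathcal G\Phi$ for all $\Phi\in C_c^2$.*

*Proof.* The martingale problem for $\mathcal G$ is well posed. Let $(\mathsf P_t)$ be its semigroup. By ellipticity, compact sets are small for $\mathsf P_1$. The Foster–Lyapunov theorems of Meyn and Tweedie (1993, Theorems 4.3 and 6.1) then give (a), together with
$$\|\mathsf P_t(x,\cdot)-\pi\|_{TV}\le K'W(x)e^{-\delta't}$$
for some $K',\delta'>0$.

For a well-posed martingale problem on $C_c^2$, probability solutions of the forward equation are determined by their initial value (Ethier and Kurtz, 1986, Proposition 4.9.19). So $\pi_t=\pi_s\mathsf P_{t-s}$. Let $s\to-\infty$ and use tightness to obtain (b). ∎
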